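# Exact Convergence Exponents of Distributed Gradient Methods on Directed Networks and the Limits of Dissipativity Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case convergence exponent of a class of linear time-invariant gradient methods that minimize a sum of smooth convex functions under a coupling constraint such as resource balance. The methods consist of an integrator and stable dynamics, the step size is sufficiently small, and the worst case is taken over all dimensions. Suppose the numerical range of the integrator gain has half-angle $\theta\in(0,\pi/2)$, as it does for the center-free method with nonsymmetric weights. Then the error after $K$ iterations is $K^{-\alpha(\theta)+o(1)}$. The exponent is the value of a Fourier extremal problem, depends only on $\theta$, and satisfies $\cos\theta<\alpha(\theta)\le(1+\frac12\tan^2\theta)^{-1/2}$. Dissipation inequalities involving a bounded number of consecutive iterates cannot find this exponent. The supremum of the exponents they certify is exactly $\cos\theta$, even with time-varying storage functions.

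## I. Introduction

A first-order method with constant parameters is a linear system in feedback with a gradient. This observation has turned much of convergence analysis into semidefinite programming [2], [3]. Han [1] applied it to distributed problems without strong convexity and obtained a linear matrix inequality (LMI) that certifies the $O(1/K)$ rate of gradient tracking [4]. The procedure needs a sufficiently rich family of supply rates, which raises the question of whether such a family always exists. Larger families allow time-varying storage functions [5], [6], or storage functions containing function values and past iterates [7]. These certificates compare an iterate with the minimizer and with its recent predecessors.

For robust stability, multiplier tests are known to be exact when the dimension is unrestricted [8]. One might therefore expect such certificates to find at least the correct exponent of a sublinear rate. We show that this fails for one of the oldest distributed algorithms, the center-free method for resource allocation [9], [10], whenever its doubly stochastic weights are nonsymmetric. We also determine the correct exponent.

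*Contribution:* We associate an angle $\theta$ with each method in the class of Section II. For $\theta>0$, small step sizes and unrestricted dimension, we prove two results.

1. The worst-case errors of the last and averaged iterates are $K^{-\alpha(\theta)+o(1)}$. The same function $\alpha(\theta)$ governs every network and every method in the class (Theorem 12).
2. Certificates of bounded memory stop at $\cos\theta<\alpha(\theta)$. Even comparing all pairs of iterates whose indices have a bounded ratio does not reach $\alpha(\theta)$ (Theorem 13).

For the center-free method on $\beta$-smooth costs, every step size below $1/\beta$ is covered. On a directed ring of $n\ge3$ agents, its exponent lies between $\sin(\pi/n)$ and $\sqrt2\sin(\pi/n)$.

## II. Problem Description

### A. Notation

Vectors consist of blocks in $\mathbb R^d$ or in a real Hilbert space, and matrices act blockwise. Subscripts index agents, superscripts index time, and $\Delta y^k:=y^{k+1}-y^k$. The imaginary unit is $\mathrm j$. Measures are nonnegative, and $\|\mu\|$ is the mass of $\mu$. Constants hidden by $\lesssim$ and $O(\cdot)$ may depend on the method, on $\beta$, and on exponents or measures fixed in a proof. They do not depend on time, dimension or the objective.

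### B. Problem description

Let $\Pi$ be the orthogonal projection onto a nonzero subspace $\mathcal S\subseteq\mathbb R^n$, and let $\Pi_\perp:=I-\Pi$. The problem is

$$\text{minimize}\quad F(x):=\sum_{i=1}^n f_i(x_i)\quad\text{subject to}\quad \Pi x=x,\qquad x_i\in\mathbb R^d. \tag{1}$$

**Assumption 1.** Each $f_i$ is convex and $\beta$-smooth, and (1) has a minimizer $x^\star$. The only diagonal matrices that map $\mathcal S$ into itself are multiples of $I$.

The last condition says that (1) does not split into independent problems. It holds for consensus, $\mathcal S=\operatorname{span}\mathbf 1$, and for resource allocation, $\mathcal S=\mathbf 1^\perp$.

We study methods with state $\xi=(w,\zeta)$, where $\Pi w^0=w^0$:

$$w^{k+1}=w^k-Ru^k,\quad \zeta^{k+1}=A\zeta^k+Bu^k,\quad x^k=w^k+C\zeta^k,\quad u^k=\nabla F(x^k). \tag{2}$$

**Assumption 2.** The spectral radius of $A$ is below one. The gain satisfies $R=\Pi R\Pi$ and $y^TRy>0$ for nonzero $y\in\mathcal S$. The matrix $H:=C(I-A)^{-1}B$ satisfies $\Pi_\perp H\Pi_\perp=0$.

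With $u^\star=\nabla F(x^\star)$, the state $\xi^\star=(x^\star-Hu^\star,(I-A)^{-1}Bu^\star)$ is then a fixed point. The basic example is the center-free method

$$x^{k+1}=x^k-\eta(I-W)\nabla F(x^k), \tag{3}$$

where $W$ is irreducible and doubly stochastic. Here $\mathcal S=\mathbf 1^\perp$, $R=\eta(I-W)$, and $\zeta$ is absent.

Define the *angle* of the method by

$$\theta:=\max\{|\arg y^*Ry|:\ y\in\mathbb C^n,\ \Pi y\ne0\}\in[0,\pi/2).$$

It vanishes exactly when $R$ is symmetric. We measure the error by the convex function

$$e(x):=F(\Pi x)-F(x^\star)+\beta\|\Pi_\perp x\|^2,$$

which is the objective gap when $x$ is feasible. Let $\hat x^K:=\frac1{K+1}\sum_{k=0}^Kx^k$. Denote by $E_K$ and $\hat E_K$ the suprema of $e(x^K)$ and $e(\hat x^K)$ over all $d$, all objectives satisfying Assumption 1, and all initial states with $\|\xi^0-\xi^\star\|\le1$.

We now define the exponent for $\theta>0$. Given $\alpha\in(0,1)$, we always write $a:=(1-\alpha)/2$ and $b:=(1+\alpha)/2$. For a finite measure $\mu$ on $\mathbb R$, put

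$$r_\mu(\tau):=-\int\operatorname{Re}\frac{e^{\mathrm j(\omega\tau-\theta)}}{a+\mathrm j\omega}\,\mu(d\omega). \tag{4}$$

Call $\alpha$ *admissible* if some $\mu\neq0$ satisfies

$$e^{b\tau}r_\mu(\tau)\le r_\mu(0)\qquad\text{for all }\tau\in\mathbb R. \tag{5}$$

Let $\alpha(\theta)$ be the infimum of the admissible numbers.

## III. Convergence Analysis

### A. Basic properties of convex functions

For triples $(x^k,u^k,f^k)$, put $p^k:=x^k-u^k/\beta$ and $h^k:=f^k-\|u^k\|^2/(2\beta)$. We use smooth convex interpolation [11] in the following form.

**Proposition 3.** *Points, gradients and values of a convex $\beta$-smooth function satisfy*

$$h^l\ge h^k+\langle u^k,p^l-p^k\rangle. \tag{6}$$

*Conversely, suppose finitely many triples satisfy (6) for all $k,l$. Let $\psi$ be a finite convex function with $\psi(p^k)\le h^k$ for all $k$, and set*

$$h(p):=\max\Big\{\psi(p),\ \max_k\big[h^k+\langle u^k,p-p^k\rangle\big]\Big\}.$$

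*Then $f(x):=\min_p\{h(p)+\frac\beta2\|x-p\|^2\}$ is convex and $\beta$-smooth, and it interpolates the triples.*

The converse holds because $h(p^k)=h^k$ and $u^k\in\partial h(p^k)$.

Replacing $f_i$ by $f_i(x_i^\star+\cdot)-f_i(x_i^\star)-\langle u_i^\star,\cdot\rangle$ translates the trajectory and preserves its error. We therefore take $x^\star,u^\star,\xi^\star$ to be zero, with $f_i\ge f_i(0)=0$. Writing $F^k:=\sum_i f_i^k$, we get from (6)

$$\|u^k\|^2\le2\beta F^k,\qquad F^k\le\langle u^k,x^k\rangle. \tag{7}$$

Smoothness also gives $F(y)\le2F(x)+\beta\|y-x\|^2$, and hence

$$\tfrac12F(x)\le e(x)\le2F(x)+2\beta\|\Pi_\perp x\|^2. \tag{8}$$

For $\Lambda\ge1$ and an integer $m\ge1$, a *$(\Lambda,m)$-sequence* is a sequence $(\xi^k,x^k,u^k,f^k)$ that obeys the three linear equations in (2) and satisfies (6), for every agent and in both orders,

- between times $k$ and $l$ whenever $k\le l\le\Lambda k+m$;
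- between every time and the triple $(0,0,0)$.

Every trajectory is such a sequence. By Proposition 3, any $m+1$ consecutive terms of such a sequence form a piece of a true trajectory. Consequently, a dissipation inequality that involves only these terms, and is valid for every objective and starting state, holds along every $(1,m)$-sequence. This is so whatever the form or time dependence of its storage function.

### B. Certificates with one step of memory

Let $\delta^k:=\|\Pi u^k\|+\|\Delta\zeta^k\|$. From (2),

$$x^k-w^k=Hu^k-C(I-A)^{-1}\Delta\zeta^k.$$

Thus $\Pi_\perp x^k$ is a linear function of $(\Pi u^k,\Delta\zeta^k)$, and (7) gives

$$|\langle u^l,x^k-w^k\rangle|\lesssim\delta^l\sqrt{F^k}+\delta^k\sqrt{F^l}. \tag{9}$$

**Lemma 4.** *There is $\beta_0>0$, depending only on the method, with the following property. If $\beta<\beta_0$, there is a storage function such that, along every $(1,1)$-sequence, $V^0\lesssim\|\xi^0\|^2$ and*

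$$F^k+\|u^k\|^2+\|\zeta^k\|^2\lesssim V^k,\qquad |V^k-F^k|\lesssim\delta^k\sqrt{V^k}, \tag{10}$$

$$\Delta V^k\le-\mathcal D(\Pi u^k,\Delta u^k,\Delta\zeta^k). \tag{11}$$

*Here $\mathcal D$ is a positive definite quadratic form with $\mathcal D(y,0,0)=\langle y,Ry\rangle$. For (3), one can take $\beta_0=1/\eta$.*

*Proof.* Let $P-A^TPA=I$ and set

$$V^k:=F^k-\langle u^k,\Pi_\perp x^k\rangle+N\langle\Delta\zeta^k,P\Delta\zeta^k\rangle.$$

By (6), $\Delta F^k\le\langle u^{k+1},\Delta x^k\rangle-\|\Delta u^k\|^2/(2\beta)$. With $(y,z,v)=(\Pi u^k,\Delta u^k,\Delta\zeta^k)$, this gives (11) for

$$\mathcal D=\langle y+\Pi z,Ry-Cv\rangle+\langle z,\Pi_\perp x^k\rangle+\frac{\|z\|^2}{2\beta}+N\big(\|v\|_P^2-\|Av+Bz\|_P^2\big).$$

For large $N$, this form is positive definite on $z=0$. It is then positive definite everywhere for small $\beta$. The other claims follow, for small $\beta$, from (7) and the bounds $\|\Pi_\perp x^k\|\lesssim\delta^k$ and $\|\zeta^k\|\lesssim\|u^k\|+\|\Delta\zeta^k\|$.

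For (3), we have $V^k=F^k$ and $\min_z\mathcal D=\langle y,Ry\rangle-\frac\beta2\|Ry\|^2$. Since $W^TW\preceq I$, this is at least $(1-\eta\beta)\langle y,Ry\rangle$. ∎

When $R$ and $B$ are proportional to a step size, $\beta<\beta_0$ is a step-size condition.

**Proposition 5.** *If $\beta<\beta_0$ and $0<\alpha<\cos\theta$, every $(1,1)$-sequence satisfies $V^K\lesssim\|\xi^0\|^2K^{-\alpha}$. The case $\theta=0$ is included.*

*Proof.* Fix $\alpha'\in(\alpha,\cos\theta)$. Put $c=\frac12\cos^2\theta$, $t=T+k$, $R_s=(R+R^T)/2$ and $\|w\|_*^2=\langle w,R_s^\dagger w\rangle$. There is a linear function $\ell^k$ of $(u^k,\zeta^k)$ such that

$$\mathcal D(y,\Delta u^k,\Delta\zeta^k)=\langle y,Ry\rangle+\langle y,\Delta\ell^k\rangle+\mathcal D(0,\Delta u^k,\Delta\zeta^k).$$

Define

$$v^k:=\frac{R_s^\dagger(\alpha'I-2cR^TR_s^\dagger)w^k}{2t},\qquad \mathcal V^k:=t^\alpha\Big[V^k+\frac ct\|w^k\|_*^2+\langle v^k,\ell^k\rangle\Big].$$

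We now drop the index $k$. On $\mathcal S$, the matrix $R_s^{-1/2}RR_s^{-1/2}$ is the identity plus a skew matrix of norm $\tan\theta$. Hence

$$t^2\langle v,Rv\rangle\le\tfrac14\big[(\alpha'-2c)^2+4c^2\tan^2\theta\big]\|w\|_*^2\le c(1-\alpha')\|w\|_*^2.$$

Let $M=\delta^2+\|w\|^2/t^2+V/t$. Up to errors $O(M/\sqrt t)$, uniform in $T$, the increments of the three terms of $\mathcal V$, divided by $t^\alpha$, are at most

$$\begin{aligned}
&\alpha V/t-\mathcal D(\Pi u-v,\Delta u,\Delta\zeta)-2\langle u,R_sv\rangle+\langle v,Rv\rangle-\langle v,\Delta\ell\rangle,\\
&-2c\langle Ru,R_s^\dagger w\rangle/t-c(1-\alpha)\|w\|_*^2/t^2,\\
&\langle v,\Delta\ell\rangle.
\end{aligned}$$

The two inner products containing $u$ sum to $-\alpha'\langle u,w\rangle/t$. By (7), (9) and (10), this is at most $-\alpha'V/t+O(M/\sqrt t)$. Therefore

$$t^{-\alpha}\Delta\mathcal V\le-\mathcal D(\Pi u-v,\Delta u,\Delta\zeta)-(\alpha'-\alpha)\Big(\frac Vt+\frac{c\|w\|_*^2}{t^2}\Big)+O(M/\sqrt t).$$

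The negative terms dominate a fixed multiple of $M$, so $\mathcal V$ is nonincreasing for large $T$. Also $|\langle v,\ell\rangle|\lesssim t^{-1/2}(V+\|w\|^2/t)$, which gives $\mathcal V\ge t^\alpha V/2$ for large $T$. ∎

### C. The extremal problem

For the rest of Section III, assume $\theta>0$. Define

$$\kappa_\mu(\tau):=\int\cos(\omega\tau-\theta)\,d\mu,\qquad I_\mu:=\frac{\kappa_\mu(0)}\alpha,\qquad S_\mu:=r_\mu(0)-I_\mu,$$

$$Q_\mu(\tau):=\int_0^\tau\big[e^{a\sigma}\kappa_\mu(\sigma)-e^{-\alpha\sigma}\kappa_\mu(0)\big]d\sigma=I_\mu e^{-\alpha\tau}+S_\mu-e^{a\tau}r_\mu(\tau). \tag{12}$$

A subscript $\omega$ refers to the unit atom at $\omega$. Thus $Q_0$ is positive for $\tau\ne0$ and has order $\tau^2$ near zero. In Section III-D, $Q_\mu(\tau)$ will be the slack in the convexity inequality between times $t$ and $e^\tau t$, and $S_\mu$ the slack against the minimizer.

The number $\alpha$ is admissible if and only if some $\mu\ne0$ has $Q_\mu\ge0$ and $S_\mu\ge0$. Indeed, differentiating (5) at zero gives $S_\mu=0$, after which (5) reads $Q_\mu\ge0$. Conversely, since $S_0<0$, adding an atom at zero reduces $S_\mu$ to zero and preserves $Q_\mu\geq 0$.

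**Lemma 6.** *If $\alpha$ is not admissible and $N>0$, there are finitely many $\tau_l\in\mathbb R$ and weights $\lambda_l,\lambda_\star,\lambda_\circ\ge0$ such that*

$$\begin{aligned}
&\sum_l\lambda_l\big[(e^{-\alpha\tau_l}-1)J+r_\mu(0)-e^{a\tau_l}r_\mu(\tau_l)\big]\\
&\qquad+\lambda_\star[r_\mu(0)-J]+\lambda_\circ[NJ-\|\mu\|]\le-J-\|\mu\|
\end{aligned} \tag{13}$$

*for all $J\ge0$ and all finite $\mu$. Moreover, the admissible set is relatively closed in $(0,1)$.*

*Proof.* Regard each bracket, with $\tau$ ranging over $\mathbb R$, as an element of $\mathbb R\times C(\mathbb R\cup\{\infty\})$. Suppose the cone they generate contains no strictly negative element. Separation gives a nonzero pair $(J,\bar\mu)\ge0$ on which every bracket is nonnegative.

The last bracket forces $J>0$. The integrand in (4) vanishes at infinity, so the restriction $\mu$ of $\bar\mu$ to $\mathbb R$ has $r_\mu(0)\ge J>0$. The first bracket is minimized at $\tau=0$, and differentiation gives $J=I_\mu$. Hence $Q_\mu\ge0$ and $S_\mu\ge0$, a contradiction. Rescaling a strictly negative element proves (13).

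Now take $N=1/\cos\theta$. Strict negativity persists under small changes of $\alpha$. It excludes admissibility, because an admissible pair $(I_\mu,\mu)$ makes all brackets nonnegative. ∎

**Lemma 7.** *The number $\alpha(\theta)$ is admissible, and*

$$\cos\theta<\alpha(\theta)\le\big(1+\tfrac12\tan^2\theta\big)^{-1/2}. \tag{14}$$

*For each $\alpha\in(\alpha(\theta),1)$, some $\mu$ has $Q_\mu\ge0$ and $S_\mu>0$. For no $\alpha$ does a nonzero purely atomic measure have $Q_\mu\ge0$ and $S_\mu\ge0$.*

*Proof.* For an atomic measure, $r_\mu$ is almost periodic. If $S_\mu\geq0$, it therefore returns near $r_\mu(0)>0$ at arbitrarily large $\tau$. By (12), this contradicts $Q_\mu\ge0$.

Direct calculation gives

$$S_\omega=-\frac{\cos\theta}{\alpha(a^2+\omega^2)}\Big[\Big(\omega-\frac{\alpha\tan\theta}2\Big)^2+\frac14\Big(1-\frac{\alpha^2}{\cos^2\theta}\Big)\Big]. \tag{15}$$

So no $\alpha<\cos\theta$ is admissible. Neither is $\cos\theta$, since the measure would have to be a single atom.

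For the upper bound, put $\gamma=\tan\theta$, $\alpha=(1+\gamma^2/2)^{-1/2}$ and $\omega_0=\alpha\gamma/4$. Let $\mu$ have density $(a^2+\omega^2)e^{-\omega/\omega_0}/(\omega_0\cos\theta)$ on $\omega>0$. With $y=\omega_0\tau$,

$$r_\mu(\tau)=\omega_0\frac{\gamma(1-y^2)-2y}{(1+y^2)^2}-a\frac{1+\gamma y}{1+y^2}.$$

Here $r_\mu(0)=a/\alpha>0$ and $\omega_0(2\omega_0+a\gamma)=b\,r_\mu(0)$. For $\tau\ge0$, we get $(1+y^2)^2r_\mu(\tau)\le r_\mu(0)(1-b\tau)$. For $\tau<0$,

$$r_\mu(\tau)\le\frac{r_\mu(0)}{1+y^2}+(2\omega_0+a\gamma)|y|\le r_\mu(0)(1-b\tau).$$

Both estimates imply (5). Closedness of the admissible set now gives attainment and (14).

Finally, let $\mu$ witness the admissibility of $\alpha_0=\alpha(\theta)$, and let $\alpha=\alpha_0+2\epsilon<1$. Convolution with a Cauchy density replaces $\kappa_\mu(\tau)$ by $e^{-\epsilon|\tau|}\kappa_\mu(\tau)$. Write $Q,S$ for the old quantities at $\alpha_0$, and $\tilde Q,\tilde S$ for the new ones at $\alpha$. For $\tau>0$, integration by parts gives $\tilde Q(\tau)=\int_0^\tau e^{-2\epsilon\sigma}dQ(\sigma)\ge0$. For $\tau<0$, the integral in (12) gives $\tilde Q\ge Q$. Since $r_\mu(0)=-\int_{-\infty}^0e^{a\sigma}\kappa_\mu(\sigma)d\sigma$ is unchanged,

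$$\tilde S=S+\kappa_\mu(0)(1/\alpha_0-1/\alpha)>0.\qquad∎$$

To realize a measure by smooth functions in discrete time, we must remove its high frequencies. This is delicate because the constraint $Q_\mu\ge0$ degenerates at $\tau=0$.

We use Wiener's second Tauberian theorem [12] in multiplicative form. Let $\nu$ be a measure on $(0,\infty)$ with $\sup_\omega\nu([\omega,2\omega])<\infty$. Let $G$ be continuous, with $|G(y)|\lesssim\min(y^c,y^{-c})$ for some $c>0$ and $\int_0^\infty G(y)y^{-1-\mathrm jv}dy\ne0$ for all real $v$. If $\int G(\omega/\Omega)\,d\nu$ converges as $\Omega\to\infty$, then the dilates $\nu(\Omega\,\cdot)$ converge vaguely to a multiple of $d\omega/\omega$.

**Lemma 8.** *Every finite measure with $Q_\mu\ge0$ is a limit in total variation of compactly supported measures $\mu'$ with $\inf_{\tau\neq0}Q_{\mu'}(\tau)/Q_0(\tau)>0$.*

*Proof.* After adding a small atom at zero, we may assume $Q_\mu\ge\epsilon Q_0$. Put $s=1-2\theta/\pi$, let $\chi$ have density $\omega^{-1-s}$ on $[1,\infty)$, and define

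$$g(y):=\sin\theta\,(1-\cos y)-\cos\theta\,(y-\sin y),\qquad P_\mu(\tau):=\int\frac{g(\omega\tau)}\omega\,d\mu.$$

For $\tau>0$, negative frequencies contribute nonpositively to $P_\mu(\tau)$, and $P_\mu(-\tau)\ge P_\mu(\tau)$.

*Step 1: Reduction to small positive $\tau$.* Uniformly over $\mu'\le\mu+\chi$, as $\tau\to0$,

$$Q_{\mu'}(\tau)=P_{\mu'}(\tau)+\tfrac12b\cos\theta\,\|\mu'\|\tau^2+o(\tau^2).$$

Let $c_0=\frac12b\cos\theta\,\|\mu\|$. Choose $\epsilon',\tau_0>0$ so that, for $|\tau|\le\tau_0$, the remainder has modulus at most $\epsilon'\tau^2/2$ and $P_\mu(\tau)\ge(2\epsilon'-c_0)\tau^2$. For $|\tau|\ge\tau_0$, we have $|Q_\omega(\tau)|\lesssim Q_0(\tau)$ uniformly in $\omega$. It is therefore enough to find compactly supported $\mu'\le\mu+\chi$, arbitrarily close to $\mu$, with

$$P_{\mu'}(\tau)\ge(\epsilon'-c_0)\tau^2\qquad(0<\tau\le\tau_0). \tag{16}$$

*Step 2: A positive kernel.* Let

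$$G(y):=\int_0^yg(v)v^{-2-s}dv,\qquad \Phi(z):=\int_0^1(1-e^{-zt})\,dt.$$

Then $g(v)=-v\operatorname{Re}[e^{-\mathrm j\theta}\Phi(-\mathrm jv)]$. Integrate $\Phi(z)z^{-1-s}$ around the quarter disk of radius $y$ in the fourth quadrant. Taking imaginary parts gives

$$G(y)=\int_{-\pi/2}^0\operatorname{Re}[\Phi(z)z^{-s}]\,d\varphi,\qquad z=ye^{\mathrm j\varphi}.$$

In the open right half-plane, $\Phi$ has positive real part. So does the bounded function $\Phi(z)/z$, whose real part at $z=\mathrm jv$ is $(1-\cos v)/v^2$. Since $z^{-s}$ is a positive combination of $1$ and $1/z$, we obtain $0<G(y)\lesssim y^{-s}$. Also, $y^{s-1}G(y)$ has a positive limit at zero.

Integration by parts and the identity $\int_0^\infty(e^{\pm\mathrm jy}-1)y^{-1-z}dy=\Gamma(-z)e^{\mp\mathrm j\pi z/2}$, valid for $0<\operatorname{Re}z<1$, give

$$\int_0^\infty G(y)y^{-1-\mathrm jv}dy=-\frac{\Gamma(-s-\mathrm jv)}{1+s+\mathrm jv}\cdot\frac{\sinh(\pi v/2)}v\ne0.$$

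*Step 3: The tail of the measure.* Form $\mu_1$ by deleting a distant negative tail of $\mu$ and adding a small positive multiple of $\chi$. The deletion does not decrease $P_\mu(\tau)$ for $\tau>0$, and $P_\chi(\tau)=-\tau^{1+s}G(\tau)=O(\tau^2)$. So $\mu_1$ satisfies (16).

The function $\mathcal N(\tau):=\int_{\omega>0}\omega^sG(\omega\tau)\,d\mu_1$ is finite and nonnegative. On $(0,\tau_0]$,

$$\mathcal N'(\tau)\ge\tau^{-2-s}P_{\mu_1}(\tau)\ge-c_0\tau^{-s}.$$

Hence $\mathcal N$ has a finite limit at zero. Positivity of $G$ then gives $\mu_1([\omega,2\omega])\lesssim\omega^{-s}$. Apply Wiener's theorem to $\omega^s\mu_1$. The measures $\Omega^s\mu_1(\Omega\,\cdot)$ converge vaguely on $(0,\infty)$ to $c_1\omega^{-1-s}d\omega$, and the added multiple of $\chi$ ensures $c_1>0$.

*Step 4: Truncation.* Restrict $\mu_1$ to $(-\infty,\Omega]$ to obtain $\mu'$. Choose $y_1$ with $g\le0$ on $[y_1,\infty)$. For $\tau\ge y_1/\Omega$, only nonpositive contributions are removed, so (16) persists.

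For $y=\Omega\tau\in(0,y_1]$, Step 3 gives

$$\Omega^{s-1}\tau^{-2}\int_{(0,\Omega]}\frac{g(\omega\tau)}\omega\,d\mu_1\longrightarrow c_1y^{s-1}G(y).$$

This convergence is uniform in $y$. Indeed, in the variable $v=\omega/\Omega$, the integrands $g(yv)/(y^2v)$ are equicontinuous and bounded by $v/2$, and the range $v\le v_0$ contributes $O(v_0^{1-s})$. The limit is bounded away from zero. The compactly supported negative part of $\mu_1$ contributes only $O(\tau^2)$ to $P_{\mu'}$. Thus $P_{\mu'}(\tau)\gtrsim\Omega^{1-s}\tau^2$ in this range for large $\Omega$, which proves (16). ∎

For $0<L\le\infty$, call a compactly supported measure *$L$-strict* if $S_\mu>0$ and $Q_\mu\ge\epsilon Q_0$ on $\{|\tau|\le L\}$ for some $\epsilon>0$. On compact frequency sets, $|\partial_\theta Q_\omega|\lesssim Q_0$. Strictness therefore survives small changes of $\theta$. For finite $L$, it also survives small changes of $\alpha$.

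**Lemma 9.** *An $L$-strict measure exists in each of these cases:*

1. *$L=\infty$ and any $\alpha\in(\alpha(\theta),1)$;*
2. *any finite $L$ and some $\alpha<\alpha(\theta)$ depending on $L$;*
3. *$L=2\pi$ and any $\alpha>\cos\theta$ sufficiently close to $\cos\theta$.*

*Proof.* Case 1 follows from Lemmas 7 and 8.

For case 2, it suffices to find an $L$-strict measure at $\alpha=\alpha(\theta)$. Suppose there is none. Separation in $C([-L,L])\times\mathbb R$ gives a measure $\lambda$ and a number $\lambda_\star\ge0$, not both zero, with

$$\Psi(\omega):=\int_{[-L,L]}\frac{Q_\omega(\tau)}{Q_0(\tau)}\lambda(d\tau)+\lambda_\star S_\omega\le0\qquad(\omega\in\mathbb R).$$

The quotient is extended continuously to $\tau=0$. Taking $\omega=0$ shows $\lambda_\star>0$. The integral is entire in $\omega$, while $S_\omega$ has poles at $\pm\mathrm ja$. Hence the real zeros of $\Psi$ are isolated.

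Let $\mu$ witness the admissibility of $\alpha(\theta)$, and approximate it by measures $\mu_p$ from Lemma 8. Then $\int\Psi\,d\mu_p\ge\lambda_\star S_{\mu_p}\to\lambda_\star S_\mu\ge0$. Since $\Psi\le0$, its integral against $\mu$ vanishes on every compact set. So $\mu$ is purely atomic, contradicting Lemma 7.

For case 3, start with $\alpha=\cos\theta$ and $\omega=\frac12\sin\theta$. Then $S_\omega=0$, $I_\omega=1$, and $r_\omega(\tau)=\sin(\theta/2-\omega\tau)/\sin(\theta/2)$. By (12),

$$\frac{d}{d\tau}\big[e^{\alpha\tau}Q_\omega(\tau)\big]=\cot(\theta/2)\,e^{b\tau}\sin\omega\tau.$$

Since $\omega<1/2$, we get $Q_\omega\gtrsim Q_0$ on $[-2\pi,2\pi]$. Increasing $\alpha$ slightly preserves this and makes $S_\omega$ positive, by (15). ∎

### D. From measures to trajectories

Each agent must satisfy its own convexity inequalities. The next lemma shows that this requirement does not change the exponent.

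**Lemma 10.** *If $0<\theta'<\theta$, there is a Hermitian $Z\succeq0$ with $(RZ)_{ii}=e^{-\mathrm j\theta'}$ for every $i$.*

*Proof.* Otherwise, separation gives a nonzero complex diagonal matrix $D$ with

$$DR+R^TD^*\succeq0,\qquad\operatorname{Re}(e^{-\mathrm j\theta'}\operatorname{tr}D)\le0.$$

The quadratic form vanishes at each $y\in\mathcal S^\perp$, so $R^TD^*y=0$. Thus the real and imaginary parts of $D$ preserve $\mathcal S^\perp$, and hence $\mathcal S$. Assumption 1 gives $D=zI$ with $z\ne0$. By the definition of $\theta$, $\operatorname{Re}(ze^{\pm\mathrm j\theta})\ge0$. This forces $\operatorname{Re}(ze^{-\mathrm j\theta'})>0$, a contradiction. ∎

**Proposition 11.** *Suppose an $L$-strict measure exists at $\alpha$. For every $\beta>0$ and all large $T$, there is a sequence obeying the linear equations in (2) with the following properties, where $t_k=T+k$. For each agent, (6) holds in both orders against $(0,0,0)$, and for all $k,l$ with $|\log(t_l/t_k)|\le L$. Moreover,*

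$$h_i^k\gtrsim t_k^{-\alpha},\qquad\|p^k\|\lesssim t_k^a,\qquad\|\hat x^K\|\gtrsim K^a\ \text{ for large }K. \tag{17}$$

*Proof.* Choose $\theta'<\theta$ at which the measure $\mu$ remains $L$-strict, and form $\kappa_\mu,Q_\mu,I_\mu,S_\mu$ with $\theta'$. Let $z_i$ be the $i$th row of $Z^{1/2}$ from Lemma 10. In $L^2(\mu;\mathbb C^n)$, regarded as a real Hilbert space, define

$$U_i(t)(\omega):=t^{-b+\mathrm j\omega}z_i,\qquad Y(t):=-R\int_0^tU(v)\,dv.$$

Then

$$\langle U_i(s),(RU(t))_i\rangle=(st)^{-b}\kappa_\mu(\log(t/s)). \tag{18}$$

Compact support gives $\|U'(t)\|\lesssim t^{-b-1}$, and so $\|U(t)-U(s)\|\lesssim|t^{-b}-s^{-b}|$.

Drive the linear system with $u^k=U(t_k)$, starting from $w^0=Y(T)$ and $\zeta^0=(I-A)^{-1}Bu^0$. Then $\Delta\zeta^0=0$, and stability of $A$ gives $\|\Delta\zeta^k\|\lesssim t_k^{-b-1}$. Let $p(t)$ interpolate the points $p^k=x^k-u^k/\beta$ linearly. Uniformly in $t\ge T\ge1$,

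$$p'(t)=-RU(t)+O(t^{-b-1}),\qquad p(t)=Y(t)+O(T^{-b}).$$

Set $h_i(t):=-\int_t^\infty\langle U_i,p_i'\rangle$ and $f_i^k:=h_i(t_k)+\|u_i^k\|^2/(2\beta)$. By (18),

$$h_i(t)=(I_\mu+O(1/T))t^{-\alpha},\qquad\langle U_i(t),p_i(t)\rangle=(I_\mu+S_\mu+O(1/T))t^{-\alpha}.$$

For large $T$, we have $0<h_i<\langle U_i,p_i\rangle$. These are the two inequalities against $(0,0,0)$.

For $s,t\ge T$ and $\tau=\log(t/s)$, the slack in (6) is

$$\int_s^t\langle U_i(v)-U_i(s),p_i'(v)\rangle\,dv=s^{-\alpha}\big[Q_\mu(\tau)+O(1/T)\,Q_0(\tau)\big].$$

The main term comes from (18). The error is bounded by a multiple of $T^{-1}\int_s^t(s^{-b}-v^{-b})v^{-b}dv$, and this integral is proportional to $s^{-\alpha}Q_0(\tau)$. Strictness makes the slack nonnegative for $|\tau|\le L$ and large $T$.

Finally, $\|Y(t)\|$ and $\|\int_0^tY\|$ are positive multiples of $t^a$ and $t^{1+a}$. Since $x^k=\int_{t_k}^{t_{k+1}}Y+O(1)$, the remaining bounds in (17) follow. ∎

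### E. Main results

**Theorem 12 (Exact exponent).** *Suppose Assumptions 1 and 2 hold, $\theta>0$, and $\beta<\beta_0$. Then*

$$\lim_{K\to\infty}\frac{\log E_K}{\log K}=\lim_{K\to\infty}\frac{\log\hat E_K}{\log K}=-\alpha(\theta).$$

*The lower bounds $E_K,\hat E_K\ge K^{-\alpha(\theta)-o(1)}$ hold for every $\beta>0$.*

*Proof. Lower bound.* Fix $\alpha\in(\alpha(\theta),1)$. Take the sequence of Proposition 11 with $L=\infty$, which exists by Lemma 9. Its data up to time $K$ lie in a subspace of dimension at most $n(K+2)$.

For each agent, apply Proposition 3 in this subspace to these data and $(0,0,0)$, with $\psi(p)=\epsilon t_K^{-b}\|p\|$. By (17), a small $\epsilon$ independent of $K$ is allowed. The resulting functions are minimized at zero, and the sequence is their trajectory up to time $K$. Hence $F(x^K)\gtrsim K^{-\alpha}$. They also satisfy

$$f_i(x)\ge\epsilon t_K^{-b}\|x\|-\epsilon^2t_K^{-2b}/(2\beta),$$

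so $F(\hat x^K)\gtrsim K^{a-b}=K^{-\alpha}$ for large $K$. Replacing $f_i(x)$ by $f_i(\rho x)/\rho^2$, with $\rho=\|\xi^0\|$ independent of $K$, normalizes the initial state. Now apply (8).

*Upper bound.* Fix $0<\alpha<\alpha(\theta)$ and a trajectory with $\|\xi^0\|\le1$. Extend its sequences to real $t>0$ by evaluating them at $\lfloor t\rfloor$, and write $f(t)=F^{\lfloor t\rfloor}$. We will bound

$$J:=\int_0^\infty t^{\alpha-1}f(t)\,dt,$$

first assuming that it is finite. Lemma 4 gives $\sum_{l\ge k}(\delta^l)^2\lesssim V^k\lesssim F^k+(\delta^k)^2$. Consequently,

$$\int t^{\alpha-1}\delta^2dt\lesssim1,\qquad\int t^\alpha\delta^2dt\lesssim\int t^{\alpha-1}V\,dt\lesssim J+1. \tag{19}$$

Thus $\sigma\mapsto e^{b\sigma}\Pi u(e^\sigma)$ is square integrable. Let $\hat U$ be its unitary Fourier transform. By the definition of $\theta$,

$$\hat U(\omega)^*R\hat U(\omega)=g_-(\omega)e^{-\mathrm j\theta}+g_+(\omega)e^{\mathrm j\theta},\qquad g_\pm\ge0.$$

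Let $\mu$ have density $g_-(\omega)+g_+(-\omega)$. By (19), $\|\mu\|\le N(J+1)$ with $N$ independent of the trajectory.

Put $y(t)=-R\int_0^tu$. The transform of $e^{-a\sigma}y(e^\sigma)$ is $-R\hat U/(a+\mathrm j\omega)$. Plancherel's identity therefore gives

$$\int_0^\infty t^{\alpha-1}\langle u(t),y(e^\tau t)\rangle\,dt=e^{a\tau}r_\mu(\tau). \tag{20}$$

Integrate the two convexity inequalities

$$f(e^\tau t)-f(t)-\langle u(t),x(e^\tau t)-x(t)\rangle\ge0,\qquad\langle u(t),x(t)\rangle-f(t)\ge0$$

against $t^{\alpha-1}dt$. By (9),

$$|\langle u(t),x(s)-w^0-y(s)\rangle|\lesssim\delta(t)\sqrt{f(s)}+\delta(s)\sqrt{f(t)}.$$

For each fixed $\tau$, replacing $x$ by $w^0+y$ thus costs $O(\sqrt J)$, by (19) and Cauchy–Schwarz. The term containing $w^0$ is at most $\int t^{\alpha-1}\delta\,dt\lesssim1+\sqrt J$, because $\alpha<1$.

By (20), every bracket in (13) is therefore at least $-O(1+\sqrt J)$. Lemma 6 gives $J\lesssim1+\sqrt J$, so $J\lesssim1$. Since $V^k$ is nonincreasing, (19) yields $V^K\lesssim K^{-\alpha}$. By (8) and (10), the same bound holds for $e(x^K)$. Convexity of $e$ transfers it to $e(\hat x^K)$.

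To remove the assumption $J<\infty$, replace $f_i$ by $(1-\epsilon)f_i+\frac{\epsilon\beta}2\|\cdot\|^2$. Along the new trajectory,

$$\epsilon\beta\|x^k\|^2\le\langle u^k,x^k\rangle\le\|x^k\|\big(\|\Pi u^k\|+\beta\|\Pi_\perp x^k\|\big)\lesssim\|x^k\|\delta^k.$$

Hence $F^k$ is summable and $J$ is finite. The bounds already proved do not depend on $\epsilon$, so we may let $\epsilon\to0$ for each fixed $K$. ∎

**Theorem 13 (Limits of certificates).** *Suppose Assumptions 1 and 2 hold and $\theta>0$.*

1. *For every $\Lambda\ge1$, there is $\alpha<\alpha(\theta)$ such that, for every $m$ and $\beta$, some $(\Lambda,m)$-sequence has $F^K\ge cK^{-\alpha}$ for all $K\ge1$, with $c>0$.*
2. *Let $\Lambda\le500$, $m\ge1$ and $\beta<\beta_0$. The supremum of the exponents $\alpha$ for which all $(\Lambda,m)$-sequences satisfy $F^K\lesssim\|\xi^0\|^2K^{-\alpha}$ is $\cos\theta$.*

*Proof.* For the constructions we may enlarge $\Lambda$, so assume $\Lambda\ge2$. If $T\ge m$, then $k\le l\le\Lambda k+m$ implies $t_l/t_k\le\Lambda$. Proposition 11 with $L\ge\log\Lambda$ therefore produces a $(\Lambda,m)$-sequence.

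Case 2 of Lemma 9 proves the first claim. Since $500<e^{2\pi}$, case 3 shows that the supremum in the second claim is at most $\cos\theta$. Proposition 5 gives the reverse inequality. ∎

## IV. Discussions

### A. Comparison with previous work on certificates

For consensus, $\mathcal S$ is one-dimensional and $R$ is necessarily symmetric. Gradient tracking with primitive $W$, for example, has $R=\eta\mathbf 1\mathbf 1^T/n$ even on a directed network. The obstruction in Theorem 13 therefore does not arise for the LMI of [1].

For $\theta>0$, the loss occurs before any LMI is formed. Certificates in the style of [1]–[3] and [5]–[7], when built from query points, gradients and values in a bounded window, hold for all $(1,m)$-sequences. They miss the true rate by a positive power of $K$, for every $m$. This also bears on the search for concise Lyapunov-style proofs [13]: any auxiliary sequences must carry comparisons with the distant past. The multipliers in (13) do so by comparing time $t$ with times $e^{\tau_l}t$. Finitely many ratios suffice for each $\alpha<\alpha(\theta)$, but no bounded range of ratios serves all such $\alpha$.

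The closest work in method is that of Kharitenko and Scherer [8], who turn the dual of a multiplier search into a high-dimensional counterexample. We borrow that idea, together with the interpolation viewpoint of performance estimation [11], [14]. Multipliers and spectral measures are also used for the strongly convex heavy-ball method in [15]. The analyses in [8] and [15] rest on invariance under time shifts. Ours uses invariance under time dilations, which a discrete method has only asymptotically. Lemma 8 and Proposition 11 account for the difference.

### B. Comparison with previous analytic bounds

For undirected networks, center-free methods have $O(1/K)$ bounds whose constants involve the radius of the initial sublevel set [16]. We normalize by the initial distance, as in [1]. The distinction matters here, since the iterates in Proposition 11 travel a distance of order $K^{(1-\alpha)/2}$ from the minimizer. Matching pursuit is an earlier example of a dimension-free rate with a nonstandard exponent [17].

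For a directed ring with $n\ge3$, let $W$ be the cyclic shift. Then $I-W$ is normal and $\theta=\pi/2-\pi/n$. For every $0<\eta<1/\beta$, Theorem 12 and (14) show that the exponent of (3) satisfies

$$\sin(\pi/n)<\alpha(\theta)\le\big(1+\tfrac12\cot^2(\pi/n)\big)^{-1/2}\le\sqrt2\sin(\pi/n).$$

For three agents, it lies between $0.866$ and $0.926$. For fixed $n$, guaranteeing accuracy $\epsilon$ in every dimension takes $\epsilon^{-1/\alpha(\theta)+o(1)}$ iterations, and $1/\alpha(\theta)$ grows linearly with $n$. Thus the size of the network enters the exponent of the complexity.

### C. Other methods and limitations

Adding momentum $\rho(x^k-x^{k-1})$ to (3), with $0<\rho<1$ as in [18], replaces $R$ by $R/(1-\rho)$. At small step sizes the exponent is unchanged.

Tracking does change it. For primitive doubly stochastic $W$, consider

$$x^{k+1}=x^k-\eta(u^k-s^k),\qquad s^{k+1}=Ws^k+u^{k+1}-u^k,\qquad s^0=u^0.$$

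Take $\zeta=u-s$ and $w=x-\eta(I-W)^\dagger\zeta$, both in $\mathbf 1^\perp$. This gives (2) with $R=\eta\Pi$, so $\theta=0$. For small $\eta$, Proposition 5 then gives $O(K^{-\alpha})$ for every $\alpha<1$.

We have not found a closed form for $\alpha(\theta)$ or determined the factor $K^{o(1)}$. The upper bound requires $\beta<\beta_0$. The lower bound uses a dimension that grows with $K$, so it does not determine the rate in a fixed dimension.

## V. Conclusions

For methods of the form (2) with nonsymmetric gain and small step size, one angle determines the dimension-free convergence exponent on smooth convex problems. The exponent is the value of the extremal problem (5). Dissipation inequalities of bounded memory certify every exponent below $\cos\theta$ and none above it, while the true exponent is strictly larger. Approaching it requires comparisons between iterates whose indices have arbitrarily large ratios.
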